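\documentclass[11pt,reqno]{amsart}

\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}
\usepackage[margin=1in]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theorem*}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbb E}
\newcommand{\Smin}{S_{\min}}
\newcommand{\Sreg}{S^{\infty}_{\min}}
\newcommand{\hsep}{h_{\mathrm{sep}}}

\begin{document}


\title[Regularized minimum output entropy of random channels]{On the regularized minimum output entropy of\\ random quantum channels of small codimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fukuda and Nechita conjectured one- and two-letter formulas for the regularized minimum output entropy of Haar unitary and Haar orthogonal random channels, with the number of copies tending to infinity before the input dimension. We treat this order of limits when the Stinespring subspace of $\mathbb C^k\otimes\mathbb C^n$ has small relative codimension $\tau>1/k$ and $n$ is large. Our lower bound on the von Neumann entropy holds for all tensor powers at once and for all inputs, including those that depend on the channel. For $\tau=\kappa/k$ with $1<\kappa\le4$ fixed, the regularized entropy is $(2+o(1))(\sqrt\kappa-1)^2(\log k)/k$ as $k\to\infty$, so both conjectures hold to leading order. For $\tau=k^{-\alpha}$ with $0<\alpha<1$ and $k$ large, they hold up to a factor depending only on $\alpha$. In both ranges the earlier bounds, which go through R\'enyi entropies, lose a factor of order $\log k$. We deduce the same estimates for the gap between $\log k$ and the classical capacity, and show that the entanglement cost of the normalized projection onto the subspace exceeds its mutual information by a factor at least of order $\log k$. The exact identities at fixed $k$ and $\tau$ are not proved here.
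\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}\label{sec:intro}

The classical capacity of a quantum channel $\Phi$ is the regularization of its Holevo quantity $\chi$ \cite{Hol98,SW97}. If the output dimension is $k$, the capacity is at most $\log k$ minus the regularized minimum output entropy:
\begin{equation}\label{eq:capacity}
C(\Phi)=\lim_{r\to\infty}\frac1r\chi(\Phi^{\otimes r})\le\log k-\Sreg(\Phi),\qquad
\Sreg(\Phi):=\lim_{r\to\infty}\frac1r\Smin(\Phi^{\otimes r}).
\end{equation}
Hastings \cite{Has09} used random channels to show that regularization is necessary. How much it changes the answer for a random channel is far less well understood.

Fix an integer $k$ and $t\in(0,1)$, put $d_n=\lfloor tkn\rfloor$, and consider
\begin{equation}\label{eq:model}
\Phi_n(X)=[\mathrm{id}_k\otimes\Tr_n](V_nXV_n^*),\qquad V_n:\mathbb C^{d_n}\to\mathbb C^k\otimes\mathbb C^n,
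\end{equation}
where $V_n$ consists of $d_n$ columns of a Haar unitary or Haar orthogonal matrix. Fukuda and Nechita \cite{FN18} proved that, in the orthogonal case, products of Bell states are asymptotically optimal when the number of copies is fixed and even and the input does not depend on $V_n$; see \cite{FN14} for conjugate pairs. They then conjectured that, almost surely,
\begin{equation}\label{eq:FN}
\lim_{n\to\infty}\Sreg(\Phi_n)\stackrel{?}{=}
\begin{cases}
\lim_{n}\Smin(\Phi_n)&\text{in the unitary case},\\[2pt]
\frac12\lim_{n}\Smin(\Phi_n^{\otimes2})&\text{in the orthogonal case}.
\end{cases}
\end{equation}
Here $r\to\infty$ before $n\to\infty$, as the definition of capacity requires. The other $r-1$ outputs then form a system much larger than the random matrix. A result about the limit $n=\infty$, such as that of \cite{CY22}, therefore does not apply directly. Nor can one appeal to a general principle, since the two-letter conjecture of Hastings is false for arbitrary channels \cite[Appendix B]{GYZ26}.

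We use the parameters
\[
\tau:=1-t,\qquad \kappa:=k\tau .
\]
The range of $V_n$ has relative codimension about $\tau$. For $\kappa<1$ it contains product vectors, so we assume $\kappa>1$. In the unitary case $\lim_n\Smin(\Phi_n)$ is known \cite{BCN16}, and it has order $\tau\log k$ when $\kappa$ is bounded away from $1$.

To our knowledge, the available lower bounds on $\Sreg(\Phi_n)$ for large $k$ all go through R\'enyi entropies of order $p\ge2$. They include the bounds of \cite{Mon13,FN15} and those which follow from the weak multiplicativity theorem of Guo, Yao and Zhou \cite{GYZ26}, found independently by Nilsson (see \cite[Section 1.5]{GYZ26} and \cite{Yan26}). Some output of $\Phi_n$ has an eigenvalue at least $d_n/(kn)$, so no bound of this kind exceeds $2\log(kn/d_n)$. For small $\tau$ this is $O(\tau)$, a vanishing fraction of the one-copy entropy.

We obtain the missing logarithm when $\tau$ is polynomially small in $k$. The method has three parts.

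First, we take an entropy minimizer for a shortest tensor power that violates the desired bound, and we measure one of its outputs. By minimality, no such measurement reveals much about the environment. Lower bounds on entanglement through local measurements go back to \cite{YHHS05}. Recently, Fang \cite{Fan26} used a sharp bound of this type to compute the entanglement cost of isotropic states.

Second, we apply weak multiplicativity to the canonical purification of the environment. This controls the correlations that the measurement does not see, uniformly in $r$.

Third, we measure in a random basis that is unbiased for the output state, as in King's treatment of the depolarizing channel \cite{Kin03}. We sort the resulting vectors by their likelihood ratio. The linear equations defining the random subspace force a definite amount of weight onto ratios of size about $1/\tau$ or $1/\tau^2$, and this weight produces the logarithm.

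Put
\begin{equation}\label{eq:f}
f(\kappa):=\begin{cases}2(\sqrt\kappa-1)^2,&1\le\kappa\le4,\\ \kappa-2,&\kappa\ge4.\end{cases}
\end{equation}
The main result, Theorem \ref{thm:main}, contains the following statement.

\begin{theorem*}
For every $\varepsilon>0$ there is $\tau_0>0$ with the following property. If $1/k<\tau\le\tau_0$, then in both the unitary and the orthogonal model, almost surely, for all large $n$,
\[
\frac1r\Smin(\Phi_n^{\otimes r})\ \ge\ \Big(\frac{f(\kappa)}k-\varepsilon\tau\Big)\log\frac1\tau\qquad\text{for every }r\ge1 .
\]
\end{theorem*}

For fixed $\kappa\in(1,4]$ and $k\to\infty$, this bound matches the one-copy entropy. Both identities in \eqref{eq:FN} then hold up to a factor $1+o(1)$, and
\[
C(\Phi_n)=\log k-(2+o(1))(\sqrt\kappa-1)^2\,\frac{\log k}k
\]
for large $n$ (Corollary \ref{cor:window}). For $\tau=k^{-\alpha}$ with $0<\alpha<1$, the bound gives the correct order $\tau\log k$, and \eqref{eq:FN} holds up to a constant factor (Corollary \ref{cor:poly}). We do not prove \eqref{eq:FN} exactly, and we do not determine the order of $\Sreg(\Phi_n)$ when $t$ is fixed and $k\to\infty$.

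The theorem also bears on a question of Hayden, Leung and Winter \cite{HLW06}. They found random states whose entanglement of formation is far larger than their mutual information. For such states, either regularization removes most of that entanglement or their preparation is highly irreversible. For the states considered here, which have higher rank and less entanglement than theirs, the second alternative holds (Corollary \ref{cor:cost}). Other states with large cost and small mutual information were exhibited by Wang; see \cite[Section 1.5]{GYZ26}.

Section \ref{sec:qit} collects the facts we need from quantum information theory, and Section \ref{sec:random} contains the random matrix estimates. Sections \ref{sec:small} and \ref{sec:one} are deterministic and analyze the measurement of one output. Tensor powers are treated in Section \ref{sec:powers}, and Section \ref{sec:discussion} describes what is left open.

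\section{Basics from quantum information theory}\label{sec:qit}

Logarithms are natural. We write $S$ for the von Neumann entropy, $h$ for the binary entropy, and $D(\alpha\|\beta)=\Tr\alpha(\log\alpha-\log\beta)$. The operator norm is $\|\cdot\|$ and the Schatten norms are $\|\cdot\|_p$. Negative powers are taken on the support. Inner products are linear in the second variable.

For a subspace $\mathcal S\subseteq K\otimes E$, let $\Smin(\mathcal S)$ be the least entropy of the $K$-marginal of a unit vector of $\mathcal S$. Thus $\Smin(\Phi_n^{\otimes r})=\Smin(\mathcal S_n^{\otimes r})$, where $\mathcal S_n$ is the range of $V_n$ and tensor products are cut between all the $K$'s and all the $E$'s.

We identify a vector $\psi\in H\otimes R$ with an operator from $\bar R$ to $H$. Its norm is then $\|\psi\|_2$ and its $H$-marginal is $\psi\psi^*$. Let $K=\mathbb C^k$, let $\psi\in K\otimes Y\otimes R$ be a unit vector, and put
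\[
\pi=\Tr_Y\psi\psi^*,\qquad\rho=\Tr_K\psi\psi^* .
\]
Given an orthonormal basis $(e_j)$ of $K$, write $\psi=\sum_je_j\otimes\psi_j$. For $g\in K$, set
\[
\psi_g=\sum_j\bar g_j\psi_j,\qquad\rho_g=\psi_g\psi_g^*,\qquad p_g=\Tr\rho_g=\langle g,\pi g\rangle .
\]
The subscripts $j$ and $g$ have the same meaning for other vectors. A random vector $g$ with $\E gg^*=I$ describes a rank-one measurement of $K$. The largest amount of information about $Y$ that such a measurement can give is
\begin{equation}\label{eq:J}
J(\psi):=\sup_g\E\,D(\rho_g\|p_g\rho)=\sup_g\big[S(\rho)-\E\,p_gS(\rho_g/p_g)\big].
\end{equation}

For a positive semidefinite operator $M$ on $A\otimes B$, let $\hsep(M)$ be its largest expectation in a unit product vector. We use the following weak multiplicativity theorem.

\begin{theorem}[{\cite[Theorem 1]{GYZ26}}]\label{thm:GYZ}
Let $M_i\ge0$ act on the finite-dimensional spaces $A_i\otimes B_i$. Then, across the cut $A_1\cdots A_r:B_1\cdots B_r$,
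\[
\hsep(M_1\otimes\cdots\otimes M_r)^2\le\prod_{i=1}^r\hsep(M_i^2).
\]
\end{theorem}

The next consequence is contained in \cite[(2.4) and (4.5)]{Yan26} and in \cite{GYZ26}. We include a short derivation.

\begin{lemma}\label{lem:tests}
Let $\Omega$ be a unit vector on $A_1\cdots A_r:B_1\cdots B_r$ with entanglement entropy $S$, and let $F_i$ be Hermitian on $A_i\otimes B_i$. Then
\[
\sum_{i=1}^r\big[\langle\Omega,F_i\Omega\rangle-\log\hsep(e^{F_i})\big]\le2S .
\]
\end{lemma}

\begin{proof}
Fix $\eta>0$ and put $M=\bigotimes_ie^{F_i/2}$. Truncation to the typical subspace gives unit vectors $\Omega_m$ of Schmidt rank at most $e^{m(S+\eta)}$ with $\|\Omega_m-\Omega^{\otimes m}\|_2\to0$. Apply the triangle inequality to $(M^{\otimes m})^{1/2}$ acting on the Schmidt decomposition of $\Omega_m$, and then use Theorem \ref{thm:GYZ}. This gives
\[
\langle\Omega_m,M^{\otimes m}\Omega_m\rangle\le e^{m(S+\eta)}\hsep(M^{\otimes m})\le e^{m(S+\eta)}\prod_i\hsep(e^{F_i})^{m/2}.
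\]
By the law of large numbers, the left side is at least $\frac12\exp\big(\frac m2\sum_i\langle\Omega,F_i\Omega\rangle-m\eta\big)$ for large $m$. Let $m\to\infty$ and then $\eta\to0$.
\end{proof}

\section{The equations of a random subspace}\label{sec:random}

We describe a subspace as the kernel of a positive operator. The following definition lists the properties of this operator that we use. None of them refers to high tensor powers.

\begin{definition}\label{def:regular}
Let $1<\kappa<k$ and $\tau=\kappa/k$. Given $N\ge0$ on $K\otimes E$ and an orthonormal basis of $K$ with matrix units $e_{jl}$, write
\[
N=\sum_{j,l}e_{jl}\otimes N_{jl},\qquad N_{jl}=\tau\delta_{jl}I+\sqrt{\tau/k}\;W_{jl}.
\]
We call $N$ \emph{$\kappa$-regular} if the following hold in every orthonormal basis of $K$.
\begin{enumerate}
\item[(R1)] $\|N\|\le1+4\sqrt\tau$.
\item[(R2)] $\|\sum_{j,l}x_{jl}W_{jl}\|\le4\|x\|_2$ for every $x\in\mathcal M_k(\mathbb C)$, and $\|\sum_{j,m}e_{mj}\otimes W_{lj}W_{ml}\|\le10\sqrt k$ for every $l$.
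\item[(R3)] For every probability vector $(\pi_l)$,
\[
\sum_l\frac{\pi_l}{1-\pi_l/2}\,N_{ll}\ \ge\ \Big(\frac{f(\kappa)}k-\tau^2\Big)I .
\]
\item[(R4)] For every real symmetric matrix $x$ with $\|x\|_2\le1$,
\[
\log\hsep\Big(\exp\sum_{j,l}x_{jl}W_{jl}\otimes\overline{W_{jl}}\Big)\le9\max_{j,l}|x_{jl}|+41\|x\|_2^2+\tau .
\]
\end{enumerate}
\end{definition}

Since $W_{jl}^*=W_{lj}$, the operator in the exponent in (R4) is Hermitian. If $N$ is $\kappa$-regular, then so is $\bar N$.

\begin{proposition}\label{prop:regular}
Let $\kappa=p/q\in(1,k)$ be rational, and let $n$ run through the multiples of $q$. Let $G=(G_1,\dots,G_k)$, where the $G_j$ are $\kappa n\times n$ matrices with independent centered Gaussian entries of variance $1/n$, all real or all complex. Then, almost surely, $N=G^*G/k$ is $\kappa$-regular for all large $n$.
\end{proposition}

\begin{proof}
We have $\|N\|\to(1+\sqrt\tau)^2$ \cite{DS01}, which gives (R1).

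For $x\in\mathcal M_k(\mathbb C)$, put $X_n(x)=\sum x_{jl}G_j^*G_l$. By Wick's formula, the normalized trace of $X_n(x_1)\cdots X_n(x_s)$ converges to
\begin{equation}\label{eq:moments}
\sum_{\alpha\in NC(s)}\ \prod_{\{i_1<\dots<i_u\}\in\alpha}\kappa\Tr(x_{i_1}\cdots x_{i_u}),
\end{equation}
where $NC(s)$ is the set of non-crossing partitions. Consider the full Fock space over $\mathcal M_k(\mathbb C)$ with the Hilbert--Schmidt inner product. Let $\ell(x)$ be the left creation operator. Let $\gamma(x)$ multiply the first tensor factor by $x$ on the left and annihilate the vacuum. By \cite[Lecture 13]{NS06}, \eqref{eq:moments} gives the vacuum moments of
\[
X(x)=\kappa\Tr(x)I+\sqrt\kappa\,\big(\ell(x)+\ell(x^*)^*\big)+\gamma(x).
\]

Independent square Gaussian matrices converge strongly to a circular system, by \cite{HT05} in the complex case and \cite{Sch05} in the real case. That is, almost surely, the norm of every $*$-polynomial with matrix coefficients converges to its norm in the limit algebra, whose trace is faithful. Each $G_j$ is a $p\times q$ array of such matrices, up to scaling. The limiting norms are therefore determined by \eqref{eq:moments}, and almost surely
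\begin{equation}\label{eq:strong}
\limsup_n\|P(X_n)\|\le\|P(X)\|\qquad\text{for every polynomial }P.
\end{equation}
The quantities in (R2)--(R4) depend on parameters in compact sets, after normalizing $x$ in (R2). They are equicontinuous in these parameters because $\|N\|$ is bounded. It thus suffices to prove strictly better bounds in the limit, for a fixed basis and fixed coefficients.

In any basis, $kN_{jl}=X_n(e'_{jl})$ for some system of matrix units $e'_{jl}$. Put $\ell_{jl}=\ell(e'_{jl})$ and $\gamma_{jl}=\gamma(e'_{jl})$. The $\ell_{jl}$ are isometries with orthogonal ranges, the $\gamma_{jl}$ are matrix units, and $\gamma_{jj}\ell_{jl}=\ell_{jl}$. The operator corresponding to $W_{jl}$ is
\[
\mathsf W_{jl}=\ell_{jl}+\ell_{lj}^*+\kappa^{-1/2}\gamma_{jl}.
\]

\emph{Proof of (R2).} Clearly $\|\sum x_{jl}\mathsf W_{jl}\|\le3\|x\|_2$. Fix $l$ and put $R_m=\ell_{ml}+\kappa^{-1/2}\gamma_{ml}$. These operators have orthogonal ranges and norm at most $2$, and
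\[
\mathsf W_{lj}\mathsf W_{ml}=\ell_{lj}\mathsf W_{ml}+R_j^*\ell_{lm}^*+\delta_{jm}R_j^*R_j .
\]
An operator $T=\sum_{j,m}e_{mj}\otimes\ell_{lj}B_m$ satisfies $T^*T=I\otimes\sum_mB_m^*B_m$. Apply this to the first term and to the adjoint of the second. The resulting bound is $3\sqrt k+2\sqrt k+4\le9\sqrt k$.

\emph{Proof of (R3).} Let $\varphi$ be a vector state on the Fock space and put $q_l=\varphi(\gamma_{ll})$. Then $\sum_lq_l\le1$ and $|\varphi(\ell_{ll})|\le\sqrt{q_l}$, so $\varphi(X(e'_{ll}))\ge(\sqrt\kappa-\sqrt{q_l})^2$. Put $a_l=\pi_l/(1-\pi_l/2)$. For $0<\lambda\le2$,
\begin{align*}
\sum_la_l(\sqrt\kappa-\sqrt{q_l})^2
&\ge\sum_l\big[a_l(\sqrt\kappa-\sqrt{q_l})^2+\lambda q_l\big]-\lambda
\ \ge\ \kappa\sum_l\frac{a_l\lambda}{a_l+\lambda}-\lambda\\
&=\kappa\sum_l\frac{\pi_l\lambda}{\lambda+\pi_l(1-\lambda/2)}-\lambda
\ \ge\ \frac{2\kappa\lambda}{2+\lambda}-\lambda .
\end{align*}
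For $\lambda=\min\{2(\sqrt\kappa-1),2\}$, the last expression equals $f(\kappa)$. This lower bound on the spectrum passes to the matrices by \eqref{eq:strong}.

\emph{Proof of (R4).} Let $\mathsf F=\sum x_{jl}\mathsf W_{jl}\otimes\overline{\mathsf W_{jl}}$, acting on the Fock space tensored with its conjugate. We have
\[
\Big\|\sum x_{jl}\,\ell_{jl}\otimes B_{jl}\Big\|\le\|x\|_2\max\|B_{jl}\|,
\]
and the same holds for the adjoints and for the second tensor factor. The operators $\gamma_{jl}\otimes\overline{\gamma_{jl}}$ are again matrix units. Expanding the first factor of $\mathsf F$, and then the second factor in the $\gamma$ term, gives $\|\mathsf F\|\le(3+3+3)\|x\|_2$.

For each $n$, choose a product vector attaining $\hsep$ in (R4). By \eqref{eq:strong}, every subsequence has a further subsequence along which the two vector states converge on all polynomials. The limits are a state $\varphi$ of the $C^*$-algebra generated by the $X(x)$, and the conjugate of another such state $\varphi'$. Along this subsequence, $\hsep$ converges to $(\varphi\otimes\bar\varphi')(e^{\mathsf F})$. The first bound in the proof of (R2) gives $\sum|\varphi(\mathsf W_{jl})|^2\le9$, and likewise for $\varphi'$. Hence $|(\varphi\otimes\bar\varphi')(\mathsf F)|\le9\max|x_{jl}|$. A product state is a state on the spatial tensor product, so Hoeffding's lemma yields
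\[
\log(\varphi\otimes\bar\varphi')(e^{\mathsf F})\le9\max|x_{jl}|+\tfrac{81}2\|x\|_2^2 .\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:embed}
In either model \eqref{eq:model}, let $\kappa'\in(1,\kappa)$ be rational. Almost surely, for all large $n$, there are $n'\ge n$ and a $\kappa'$-regular operator on $\mathbb C^k\otimes\mathbb C^{n'}$ whose kernel contains $\mathcal S_n$.
\end{corollary}

\begin{proof}
The kernel of a Gaussian matrix is Haar distributed. After enlarging the probability space, we may therefore write $\mathcal S_n=\ker(G_1,\dots,G_k)$, with Gaussian blocks of size $(kn-d_n)\times n$. Write $\kappa'=p/q$ and put $n'=q\lceil n/q\rceil$. For large $n$ we have $\kappa'n'\le kn-d_n$. Keep the first $\kappa'n'$ rows, append $n'-n$ independent Gaussian columns to each block, and rescale. The new kernel contains $\mathcal S_n$. Now apply Proposition \ref{prop:regular} along each residue class of $n$ modulo $q$.
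\end{proof}

\section{States that reveal little under measurement}\label{sec:small}

In this section $\psi\in K\otimes Y\otimes R$ is any unit vector and $J=J(\psi)$. A small value of $J$ does not force $\psi\psi^*$ to be close to $\pi\otimes\rho$ in trace norm, uniformly in $k$. It does give two weaker estimates with no dependence on the dimensions. The first is a version, with side information, of the comparison between the uniform measurement and the Hilbert--Schmidt norm \cite{MWW09}.

\begin{lemma}\label{lem:gauss}
For every Hermitian $T$ on $K\otimes Y$,
\[
\big|\Tr[(\psi\psi^*-\pi\otimes\rho)T]\big|\le\sqrt J\,\Big(\|T\psi\|_2+4\sqrt{\Tr[(I\otimes\rho)T^2]}\Big).
\]
\end{lemma}

\begin{proof}
Let $g$ be a standard complex Gaussian vector. Put $T_g=\sum_{j,l}(\bar g_jg_l-\delta_{jl})T_{jl}$ and $Q=\Tr[(I\otimes\rho)T^2]$. Wick's formula gives
\[
\Tr[(\psi\psi^*-\pi\otimes\rho)T]=\E\Tr[(\rho_g-p_g\rho)T_g].
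\]
For positive operators $\alpha,\beta$ of equal trace, we have $\|\sqrt\alpha-\sqrt\beta\|_2^2\le D(\alpha\|\beta)$ and
\[
|\Tr[(\alpha-\beta)T_g]|\le\|\sqrt\alpha-\sqrt\beta\|_2\,\big(\|T_g\sqrt\alpha\|_2+\|T_g\sqrt\beta\|_2\big).
\]
By Cauchy--Schwarz, the quantity to be estimated is therefore at most
\[
\sqrt J\,\Big((\E\Tr\rho_gT_g^2)^{1/2}+(\E\,p_g\Tr\rho T_g^2)^{1/2}\Big).
\]
In terms of Wick products, $T_g\psi_g=(T\psi)_g+\sum_{j,l,m}{:}\bar g_j\bar g_mg_l{:}\;T_{jl}\psi_m$. The two terms are orthogonal in $L^2$, and so
\[
\E\Tr\rho_gT_g^2\le\|T\psi\|_2^2+2\sum_{j,l,m}\|T_{jl}\psi_m\|_2^2=\|T\psi\|_2^2+2Q .
\]
The same calculation for a purification of $\pi\otimes\rho$ gives $\E\,p_g\Tr\rho T_g^2\le3Q$. Since $\sqrt2+\sqrt3<4$, the lemma follows.
\end{proof}

For $a>0$, put
\[
\theta_a:=(\pi+aI)\otimes\rho .
\]
The smoothing step in the next proof is a variant of the one in \cite{DR09}. From now on, $C$ denotes a universal constant whose value may change from line to line.

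\begin{lemma}\label{lem:smooth}
Let $0<a\le1$ and $J\le a$. There is a vector $\phi\in K\otimes Y\otimes R$ such that
\begin{gather}
\phi\phi^*\le2\theta_a,\qquad\|\psi-\phi\|_2\le3\sqrt{J/a},\label{eq:smooth1}\\
\big\|\theta_a^{-1/4}(\phi\phi^*-\pi\otimes\rho)\theta_a^{-1/4}\big\|_2^2\le C\sqrt{J/a}.\label{eq:smooth2}
\end{gather}
\end{lemma}

\begin{proof}
Let $\Gamma$ be the positive part of $\psi\psi^*-2\theta_a$, let $T$ be its support projection, and put $u=\|T\psi\|_2^2$. By Lemma \ref{lem:gauss} and the arithmetic--geometric mean inequality,
\[
u\le\Tr[(\pi\otimes\rho)T]+\frac{u+J}2+a\Tr[(I\otimes\rho)T]+\frac{4J}a .
\]
Hence $\Tr\Gamma=u-2\Tr\theta_aT\le9J/a$. Since $\psi\psi^*\le2\theta_a+\Gamma$, we can write $\psi=(2\theta_a)^{1/2}U_1+\Gamma^{1/2}U_2$ with contractions $U_1,U_2$. The vector $\phi=(2\theta_a)^{1/2}U_1$ satisfies \eqref{eq:smooth1}. In particular $\|\phi\|_2\le4$.

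Next put $X_1=\theta_a^{-1/2}\phi\phi^*\theta_a^{-1/2}$, $X_2=\theta_a^{-1/2}(\pi\otimes\rho)\theta_a^{-1/2}$ and $X=X_1-X_2$. Then $0\le X_1\le2I$ and $0\le X_2\le I$. Thus $\|X\|\le2$ and $X^2\le4X_1+2X_2$, which gives
\[
a\Tr[(I\otimes\rho)X^2]\le\Tr\theta_aX^2\le4\|\phi\|_2^2+2\le C .
\]
The left side of \eqref{eq:smooth2} equals
\[
\Tr[(\phi\phi^*-\psi\psi^*)X]+\Tr[(\psi\psi^*-\pi\otimes\rho)X].
\]
Both terms are at most $C\sqrt{J/a}$, the first by \eqref{eq:smooth1} and the second by Lemma \ref{lem:gauss}.
\end{proof}

\section{The entropy lost by measuring one output}\label{sec:one}

We now prove the central estimate. Its hypotheses will be verified for an entropy minimizer in Section \ref{sec:powers}.

\begin{theorem}\label{thm:one}
For every $\varepsilon>0$ there is $\tau_0\in(0,1/10]$ such that the following holds. Let $N$ be a $\kappa$-regular operator on $K\otimes E$ with $\tau=\kappa/k\le\tau_0$, and put $\delta=\tau\log(1/\tau)$. Let $Y=E\otimes E'$, and let $\psi\in K\otimes Y\otimes R$ be a unit vector with $N\psi=0$ and $J(\psi)\le\delta$. Suppose that, in an eigenbasis of $\pi$,
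\begin{equation}\label{eq:env}
\sum_{j,l}y_{jl}\,\|\rho^{1/4}W_{jl}\rho^{1/4}\|_2^2\le9\max_{j,l}y_{jl}+44\sqrt\delta\,\|y\|_2
\end{equation}
for every matrix $y$ with nonnegative entries. Then
\[
J(\psi)\ge\Big(\frac{f(\kappa)}k-\varepsilon\tau\Big)\log\frac1\tau .
\]
\end{theorem}

\begin{proof}
Let $\eta=\min\{\varepsilon,1\}/9$. The notation $o(\cdot)$ refers to $\tau\to0$ with $\eta$ fixed, and is uniform in all other data. Set
\[
a=\delta^{1-4\eta},\qquad b=\delta^{2\eta},\qquad M=\delta^{-1+8\eta}.
\]
Then $1/k\le\tau\le\delta\le a\le b\le1\le M$ and $\delta^{1+\eta}=o(\tau)$. Let $\phi$ and $\phi'$ be the vectors given by Lemma \ref{lem:smooth} for the parameters $a$ and $b$. They satisfy
\begin{equation}\label{eq:close}
\|\psi-\phi\|_2\le3\delta^{2\eta},\qquad\|\psi-\phi'\|_2\le3\delta^{1/2-\eta}.
\end{equation}
We work in the given eigenbasis of $\pi$, with eigenvalues $\pi_l$. Put
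\[
w_l=\Tr\rho N_{ll},\qquad c_l=\frac1{1-\pi_l/2}\in[1,2],\qquad A=\sum_lc_le_{ll},\qquad\Sigma=\sum_lc_l\pi_lw_l .
\]
By (R2), $0\le w_l\le\|N_{ll}\|\le5\tau$. By (R3), $\Sigma\ge f(\kappa)/k-\tau^2$.

\smallskip
\emph{Step 1: matrix elements of $N$ between dominated vectors.}
For $z\ge a$, apply \eqref{eq:env} with $y_{jl}=\sqrt{(\pi_j+a)(\pi_l+z)}$. Here $\max y_{jl}\le\sqrt{2(1+z)}$ and $\|y\|_2\le2k\sqrt{az}$. Therefore
\begin{equation}\label{eq:kms}
\big\|\theta_a^{1/4}(N-\tau)\theta_z^{1/4}\big\|_2^2\le C\tau\Big(\frac{\sqrt{1+z}}k+\sqrt{\delta az}\Big)\le C\tau\big(\delta+\delta^{1-2\eta}\sqrt z\big).
\end{equation}

Let $B,B'$ be real diagonal matrices on $K$ of norm at most $2$. They commute with $\theta_a$. Cauchy--Schwarz, \eqref{eq:smooth2} and \eqref{eq:kms} with $z=a$ give
\[
\big|\Tr[(\phi\phi^*-\pi\otimes\rho)B(N-\tau)B']\big|^2\le C\delta^{2\eta}\,\tau\delta=o(\tau^2).
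\]
The contribution of the scalar $\tau$ is controlled by \eqref{eq:close}. We obtain
\begin{equation}\label{eq:mainmain}
\langle B\phi,NB'\phi\rangle=\sum_lB_{ll}B'_{ll}\,\pi_lw_l+o(\tau).
\end{equation}

If a vector $\zeta$ satisfies $\zeta\zeta^*\le C\theta_z$, then
\[
\|\theta_z^{-1/4}\zeta\|_4^2=\|\zeta^*\theta_z^{-1/2}\zeta\|_2\le\|\zeta\|_2\,\|\theta_z^{-1/2}\zeta\|\le C\|\zeta\|_2 .
\]
In the same way $\|\theta_a^{-1/4}A\phi\|_4\le C$. H\"older's inequality with exponents $4,2,4$ and \eqref{eq:kms} now give
\begin{equation}\label{eq:cross}
|\langle A\phi,(N-\tau)\zeta\rangle|^2\le C\tau\|\zeta\|_2\big(\delta+\delta^{1-2\eta}\sqrt z\big).
\end{equation}

\smallskip
\emph{Step 2: sorting by likelihood ratio.}
For the rest of the proof, let $g$ have independent coordinates, uniform on the unit circle. Since $\pi$ is diagonal, $p_g=1$. Put $\sigma_g=\psi_g^*\psi_g$. For $\nu\in\mathbb Z$, let $P_\nu$ and $Q_{g,\nu}$ be the spectral projections of $\rho$ and $\sigma_g$ for the interval $[2^\nu,2^{\nu+1})$. The maps
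\[
\Pi_{g,s}(X)=\sum_\nu P_\nu XQ_{g,\nu+s},\qquad s\in\mathbb Z,
\]
are mutually orthogonal projections on $Y\otimes R$. Since $\rho_g\le k\rho$, we have $\sum_s\Pi_{g,s}\psi_g=\psi_g$. The summands in $\Pi_{g,s}\psi_g$ have orthogonal ranges and orthogonal supports, so
\begin{equation}\label{eq:blocks}
\|\rho^{-1/2}\,\Pi_{g,s}\psi_g\|\le2^{(s+1)/2},\qquad\|\rho^{-1/4}(\Pi_{g,s}\psi_g)\sigma_g^{-1/4}\|\le2^{(s+1)/4}.
\end{equation}

Let $x$ and $y$ run over orthonormal eigenbases of the supports of $\rho$ and $\sigma_g$, with eigenvalues $\lambda_x$ and $\lambda'_y$. The numbers $m_{xy}=|\langle x,\psi_gy\rangle|^2$ sum to $1$, and
\[
D(\rho_g\|\rho)=\sum m_{xy}\log\frac{\lambda'_y}{\lambda_x},\qquad\sum m_{xy}\frac{\lambda_x}{\lambda'_y}\le1 .
\]
The function $\log v-1+1/v$ is nonnegative. On the range of $\Pi_{g,s}$ we have $2^{s-1}<\lambda'_y/\lambda_x<2^{s+1}$. Consequently,
\begin{equation}\label{eq:tails}
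J(\psi)\ge\sum_{s\ge3}\big((s-1)\log2-1\big)\,\E\|\Pi_{g,s}\psi_g\|_2^2 .
\end{equation}
Let $L=\lfloor\log_2M\rfloor$, which is at least $2$ for small $\tau$. Define
\[
\Pi^0_g=\sum_{s\le L}\Pi_{g,s},\qquad\Pi_g^1=\sum_{L<s\le2L}\Pi_{g,s},\qquad\Pi_g^2=\sum_{s>2L}\Pi_{g,s},\qquad u_i=\E\|\Pi^i_g\psi_g\|_2^2 .
\]
Then \eqref{eq:tails} gives
\begin{equation}\label{eq:count}
J(\psi)\ge(L\log2-1)(u_1+2u_2).
\end{equation}
Our aim is to show that $u_1+2u_2\ge\Sigma-o(\tau)$.

\smallskip
\emph{Step 3: using the equation $N\psi=0$.}
We have $\psi=\E[g\otimes\psi_g]$. Put $\psi^0=\E[g\otimes\Pi_g^0\psi_g]$. For operator-valued $X_g$, Bessel's inequality reads
\[
\sum_j(\E g_jX_g)^*(\E g_jX_g)\le\E X_g^*X_g .
\]
Together with \eqref{eq:blocks} and \eqref{eq:tails}, it gives
\[
\psi^0(\psi^0)^*\le CM\,(I\otimes\rho),\qquad\|\psi-\psi^0\|_2^2\le u_1+u_2\le C\delta .
\]
Apply \eqref{eq:cross} twice. For $\zeta=\phi'-\phi$, take $z=b$ and use $\|\zeta\|_2\le C\delta^{2\eta}$. For $\zeta=\psi^0-\phi'$, take $z=M$ and use $\|\zeta\|_2\le C\delta^{1/2-\eta}$. In both cases the right side of \eqref{eq:cross} is at most $C\tau\delta^{1+\eta}=o(\tau^2)$. Also, $\tau\langle A\phi,\psi^0-\phi\rangle=o(\tau)$.

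Put $\xi=NA\phi$. These estimates and \eqref{eq:mainmain} show that
\[
\langle\xi,\psi^0\rangle=\langle A\phi,N\phi\rangle+o(\tau)=\Sigma+o(\tau).
\]
On the other hand $\langle\xi,\psi\rangle=0$, so $\langle\xi,\psi^0\rangle=-\E\langle\xi_g,(\Pi_g^1+\Pi_g^2)\psi_g\rangle$. With $x_i=\E\|\Pi_g^i\xi_g\|_2^2$, we deduce that
\begin{equation}\label{eq:cs}
\Sigma-o(\tau)\le\sqrt{x_1u_1}+\sqrt{x_2u_2}\le\frac12\Big(x_1+\frac{x_2}2\Big)+\frac12(u_1+2u_2).
\end{equation}
Moreover, (R1) and \eqref{eq:mainmain} give
\begin{equation}\label{eq:xtotal}
x_1+x_2\le\|\xi\|_2^2\le\|N\|\,\langle A\phi,NA\phi\rangle\le\sum_lc_l^2\pi_lw_l+o(\tau).
\end{equation}

\smallskip
\emph{Step 4: a better bound on $x_1$.}
We claim that
\begin{equation}\label{eq:xone}
x_1\le\sum_lc_l^2\pi_l(1-\pi_l)w_l+o(\tau).
\end{equation}
The idea is that part of $\xi_g$ is obtained from $\phi_g$ by an operator on $E$, and this part nearly avoids the range of $\Pi_g^1$. Define $T$ on $K\otimes E$ by $T_{ll}=0$ and $T_{jl}=c_l\pi_lN_{jl}$ for $j\ne l$. Put $Z_g=\sum_{j\ne l}\bar g_jg_lT_{jl}$. By (R2), and by \eqref{eq:env} with $y_{jl}=4\pi_l^2$,
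\begin{equation}\label{eq:Z}
\|Z_g\|\le8\sqrt\tau,\qquad\E\|\rho^{1/4}Z_g\rho^{1/4}\|_2^2\le\frac{C\tau}k\big(1+\sqrt{k\delta}\big)\le C\tau\delta .
\end{equation}

Let $\tilde\psi_g=\sum_{s\le2}\Pi_{g,s}\psi_g$. By \eqref{eq:close} and \eqref{eq:tails}, $\E\|\phi_g-\tilde\psi_g\|_2^2=o(1)$. By \eqref{eq:blocks}, $\|\rho^{-1/4}\tilde\psi_g\sigma_g^{-1/4}\|\le C$. On the range of $\Pi_g^1$ we have $\lambda'_y/\lambda_x\le2M^2$. Hence
\[
\|\Pi_g^1(Z_g\tilde\psi_g)\|_2^2\le2M\,\|\rho^{1/4}Z_g\tilde\psi_g\sigma_g^{-1/4}\|_2^2\le CM\,\|\rho^{1/4}Z_g\rho^{1/4}\|_2^2 .
\]
Since $M\delta=o(1)$, the two estimates in \eqref{eq:Z} yield
\begin{equation}\label{eq:parallel}
\E\|\Pi_g^1(Z_g\phi_g)\|_2^2=o(\tau).
\end{equation}

The remaining part of $\xi_g$ is
\[
\xi_g-Z_g\phi_g=(\xi-T\phi)_g-\sum_l\sum_{j,m\ne l}g_l\bar g_j\bar g_m\,T_{jl}\phi_m .
\]
By orthogonality of the characters of the torus,
\begin{equation}\label{eq:chaos}
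\E\|\xi_g-Z_g\phi_g\|_2^2\le\|\xi-T\phi\|_2^2+\sum_l\sum_{j,m\ne l}\|T_{jl}\phi_m\|_2^2+\sum_l\sum_{j,m\ne l}\langle T_{jl}\phi_m,T_{ml}\phi_j\rangle .
\end{equation}
The right side counts the terms with $j=m$ twice. We estimate its three parts in turn.

The vector $\xi-T\phi$ differs from $NA(I-\pi)\phi$ by $O(\tau)$ in norm, because $\|N_{ll}\|\le5\tau$. So, as in \eqref{eq:xtotal},
\[
\|\xi-T\phi\|_2^2\le\sum_lc_l^2\pi_l(1-\pi_l)^2w_l+o(\tau).
\]
For the second part, note that $\sum_jN_{lj}N_{jl}\le\|N\|\,N_{ll}$. By \eqref{eq:close} and Lemma \ref{lem:gauss} applied to $e_{ll}\otimes N_{ll}$, uniformly in $l$,
\[
\sum_{m\ne l}\langle\phi_m,N_{ll}\phi_m\rangle=w_l-\langle\psi_l,N_{ll}\psi_l\rangle+o(\tau)=(1-\pi_l)w_l+o(\tau).
\]
Since $\sum_lc_l^2\pi_l^2\le4$, the second part is at most $\sum_lc_l^2\pi_l^2(1-\pi_l)w_l+o(\tau)$.

In the third part, the $l$-th summand is $c_l^2\pi_l^2\tau/k$ times the expectation of $\sum_{j,m}e_{mj}\otimes W_{lj}W_{ml}$ in the vector $(I-e_{ll})\phi$. By (R2), the total is $O(\tau/\sqrt k)=o(\tau)$.

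Thus \eqref{eq:chaos} is at most $\sum_lc_l^2\pi_l(1-\pi_l)w_l+o(\tau)$. This is $O(\tau)$, so \eqref{eq:parallel} and the triangle inequality prove \eqref{eq:xone}.

\smallskip
\emph{Step 5: conclusion.}
Averaging \eqref{eq:xtotal} and \eqref{eq:xone} gives
\[
x_1+\frac{x_2}2\le\sum_lc_l^2\pi_l\Big(1-\frac{\pi_l}2\Big)w_l+o(\tau)=\Sigma+o(\tau).
\]
By \eqref{eq:cs}, $u_1+2u_2\ge\Sigma-o(\tau)\ge f(\kappa)/k-o(\tau)$. We also have $L\log2-1=(1-8\eta-o(1))\log(1/\tau)$ and $f(\kappa)/k\le\tau$. Hence \eqref{eq:count} gives
\[
J(\psi)\ge\Big(\frac{f(\kappa)}k-9\eta\tau\Big)\log\frac1\tau
\]
for all sufficiently small $\tau$.
\end{proof}

\section{Tensor powers of random quantum channels}\label{sec:powers}

We now pass from one measured output to tensor products of any length. In statements about large $n$, the parameters $k$ and $t$ are held fixed.

\begin{theorem}\label{thm:main}
For every $\varepsilon>0$ there is $\tau_0>0$ such that the following hold whenever $1/k<\tau\le\tau_0$. Put $\kappa=k\tau$ and
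\[
\beta=\Big(\frac{f(\kappa)}k-\varepsilon\tau\Big)\log\frac1\tau .
\]
\begin{enumerate}
\item If the nonzero subspaces $\mathcal T_i\subseteq K_i\otimes E_i$, with $K_i=\mathbb C^k$, lie in kernels of $\kappa$-regular operators, then $\Smin(\mathcal T_1\otimes\cdots\otimes\mathcal T_r)\ge r\beta$.
\item In either model \eqref{eq:model} with $t=1-\tau$, almost surely, for all large $n$,
\[
\Smin(\Phi_n^{\otimes r}\otimes\bar\Phi_n^{\otimes r'})\ge(r+r')\beta\qquad\text{for all }r,r'\ge0 .
\]
In particular, $\Sreg(\Phi_n)\ge\beta$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Take $\tau_0$ from Theorem \ref{thm:one}, and put $\delta=\tau\log(1/\tau)\ge\beta$. Suppose the claim fails, and choose a counterexample with $r$ minimal. Let $\psi\in\bigotimes_i\mathcal T_i$ be a unit vector whose marginal $\rho$ on $Y=E_1\otimes\cdots\otimes E_r$ has $S(\rho)<r\beta$.

Fix $i$, and take $K=K_i$ and $R=\bigotimes_{j\ne i}K_j$. For every $g$, the vector $\psi_g$ lies in $E_i\otimes\bigotimes_{j\ne i}\mathcal T_j$. After normalization, its $R$-marginal is a mixture of marginals of unit vectors of $\bigotimes_{j\ne i}\mathcal T_j$. By concavity of the entropy and minimality of $r$, we have $S(\rho_g/p_g)\ge(r-1)\beta$ whenever $p_g>0$. It follows from \eqref{eq:J} that
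\begin{equation}\label{eq:Jsmall}
J(\psi)<\beta\le\delta\qquad\text{for every choice of }i.
\end{equation}

Next, regard $\Omega=\sqrt\rho$ as a unit vector of $Y\otimes\bar Y$. Its entanglement entropy is $S(\rho)<r\delta$. By Lemma \ref{lem:tests}, there is an index $i$ such that
\[
\langle\Omega,F\Omega\rangle\le2\delta+\log\hsep(e^F)\qquad\text{for every Hermitian }F\text{ on }E_i\otimes\bar E_i .
\]
Let $W_{jl}$ come from the regular operator of this factor, in an eigenbasis of the $K_i$-marginal of $\psi$. Then
\[
\langle\Omega,(W_{jl}\otimes\overline{W_{jl}})\Omega\rangle=\|\rho^{1/4}W_{jl}\rho^{1/4}\|_2^2=:\mu_{jl},\qquad\mu_{jl}=\mu_{lj}.
\]
For a nonzero symmetric $y$ with nonnegative entries, apply (R4) to $x=\sqrt\delta\,y/\|y\|_2$. This gives
\[
\sum x_{jl}\mu_{jl}\le2\delta+9\max x_{jl}+41\delta+\tau\le9\max x_{jl}+44\delta ,
\]
which is \eqref{eq:env}. The case of general $y$ follows by symmetrization.

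All the hypotheses of Theorem \ref{thm:one} now hold at the index $i$. Hence $J(\psi)\ge\beta$, contradicting \eqref{eq:Jsmall}.

(2) Apply (1) with $\varepsilon/2$ in place of $\varepsilon$, decreasing $\tau_0$ accordingly. Choose a rational $\kappa'\in(1,\kappa)$ so close to $\kappa$ that the resulting bound for $\kappa'$ is at least $\beta$. By Corollary \ref{cor:embed}, both $\mathcal S_n$ and its conjugate lie in kernels of $\kappa'$-regular operators for all large $n$. Enlarging the environment does not change any entropy. The event in that corollary does not involve $r$ or $r'$, so the conclusion holds for all of them at once.
\end{proof}

We compare this with the familiar upper bounds. The exact one-copy limit in the unitary case is in \cite{BCN16}; the following estimate is enough here and covers both models.

\begin{lemma}\label{lem:upper}
Let $1/k<\tau\le1/10$ and $v=(\sqrt\kappa-1)^2/(\sqrt k-\sqrt\kappa)^2$. In either model, almost surely,
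\begin{gather}
\limsup_n\,\max\{\Smin(\Phi_n),\ \log k-\chi(\Phi_n)\}\le h(v)+v\log k,\label{eq:upper1}\\
\limsup_n\Smin(\Phi_n\otimes\bar\Phi_n)\le h(\tau)+2\tau\log k.\label{eq:upper2}
\end{gather}
\end{lemma}

\begin{proof}
Write $\mathcal S_n=\ker G$ as in Corollary \ref{cor:embed}, with entries of variance $1/n$. The least singular value of each $G_j$ tends to $\sqrt\kappa-1$, and the least nonzero singular value of $G$ tends to $\sqrt k-\sqrt\kappa$ \cite{BY93,DS01}. So, for each $j$, some unit vector $e_j\otimes y_j$ is within squared distance $v+o(1)$ of $\mathcal S_n$. Hence some output has $j$-th diagonal entry at least $1-v-o(1)$. Note that $v<1/2$.

The entropy of a state is at most that of its diagonal, which bounds $\Smin(\Phi_n)$. Now use the $k$ outputs with equal probabilities and measure in the basis $(e_j)$. The inequalities of Holevo and Fano give the bound on $\chi(\Phi_n)$.

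Finally, the output of $\Phi_n\otimes\bar\Phi_n$ on the Bell state has an eigenvalue at least $d_n/(kn)$ \cite{HW08}. This gives \eqref{eq:upper2}.
\end{proof}

\begin{corollary}\label{cor:window}
Fix $\kappa\in(1,4]$ and $\varepsilon>0$. Let $k$ be sufficiently large and $t=1-\kappa/k$. In either model, almost surely, for all large $n$, each of the numbers
\begin{equation}\label{eq:list}
\frac1r\Smin(\Phi_n^{\otimes r})\quad(r\ge1),\qquad\Sreg(\Phi_n),\qquad\log k-\chi(\Phi_n),\qquad\log k-C(\Phi_n)
\end{equation}
lies between $(2-\varepsilon)(\sqrt\kappa-1)^2(\log k)/k$ and $(2+\varepsilon)(\sqrt\kappa-1)^2(\log k)/k$.
\end{corollary}

\begin{proof}
By subadditivity and \eqref{eq:capacity}, every number in \eqref{eq:list} lies between $\Sreg(\Phi_n)$ and the maximum in \eqref{eq:upper1}. As $k\to\infty$, we have $\log(1/\tau)\sim\log k$, $v\sim(\sqrt\kappa-1)^2/k$ and $h(v)\sim v\log k$. Now apply Theorem \ref{thm:main} and Lemma \ref{lem:upper}.
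\end{proof}

Taking $r=1$ and $r=2$ shows that both identities in \eqref{eq:FN} hold to leading order in this range.

\begin{corollary}\label{cor:poly}
Fix $\alpha\in(0,1)$ and $\varepsilon>0$. Let $k$ be sufficiently large and $\tau=k^{-\alpha}$. In either model, almost surely, for all large $n$, each number in \eqref{eq:list} lies between $(\alpha-\varepsilon)\tau\log k$ and $(1+\alpha+\varepsilon)\tau\log k$. In the orthogonal model, moreover,
\[
\Sreg(\Phi_n)\le\frac12\Smin(\Phi_n^{\otimes2})\le\Big(1+\frac\alpha2+\varepsilon\Big)\tau\log k .
\]
\end{corollary}

\begin{proof}
Here $f(\kappa)/k\sim v\sim\tau$ and $\log(1/\tau)=\alpha\log k$. Argue as in Corollary \ref{cor:window}. In the orthogonal model, use \eqref{eq:upper2} with $\bar\Phi_n=\Phi_n$.
\end{proof}

For large $k$, the regularized entropy is therefore at least a fraction $\alpha/(1+\alpha)-o(1)$ of its conjectured value in the unitary case. In the orthogonal case the fraction is $2\alpha/(2+\alpha)-o(1)$.

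We end with the entanglement cost $E_C$. By \cite{HHT01}, it is the regularization of the entanglement of formation.

\begin{corollary}\label{cor:cost}
Let $\varrho_n=V_nV_n^*/d_n$, with parameters as in Corollary \ref{cor:window} or Corollary \ref{cor:poly}. There is $c>0$, depending only on $\kappa$ or on $\alpha$ respectively, such that for large $k$, almost surely, for all large $n$,
\[
E_C(\varrho_n)\ge c\,\tau\log k,\qquad I(K:E)_{\varrho_n}\le2\tau .
\]
\end{corollary}

\begin{proof}
Every vector in a pure-state decomposition of $\varrho_n^{\otimes r}$ belongs to $\mathcal S_n^{\otimes r}$. Hence $E_C(\varrho_n)\ge\Sreg(\Phi_n)$. The mutual information is at most $\log(kn/d_n)$, which tends to $\log(1/t)<2\tau$.
\end{proof}

The distillable entanglement, the squashed entanglement and the relative entropy of entanglement are all at most the mutual information. So at most a fraction $O(1/\log k)$ of the entanglement needed to prepare $\varrho_n$ can be recovered. It also follows that Theorem \ref{thm:main} cannot be obtained by minimizing one of these measures over the states supported on $\mathcal S_n$.

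\section{Discussion}\label{sec:discussion}

We have bounded the von Neumann entropy of all tensor powers of a Haar random channel of small codimension, with the limits taken in the order that defines the capacity. For $1<\kappa\le4$ and large $k$, entanglement across any number of uses lowers the entropy by only a vanishing fraction. For $\tau=k^{-\alpha}$, it lowers the entropy by at most a constant factor. Three parts of \eqref{eq:FN} are not settled by these results.

The first is exact equality at fixed $k$. Even for $1<\kappa\le4$, our estimates leave a relative error that vanishes only as $k\to\infty$.

The second is the leading constant in the range where Bell pairs help. In the unitary model with $\kappa\to\infty$ and $\tau\to0$, the bound \eqref{eq:upper2} and the formula of \cite{BCN16} give
\[
\limsup_n\big[\Smin(\Phi_n\otimes\bar\Phi_n)-\Smin(\Phi_n)\big]\le(1+o(1))\,\tau\log k .
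\]
When also $\tau=k^{-1+o(1)}$, this matches the lower bound of Theorem \ref{thm:one}. So there the cost of removing a single factor cannot be improved in general. Reaching the conjectured constant seems to require removing pairs of factors. Our bound also treats $\Phi_n$ and $\bar\Phi_n$ alike, and so it cannot separate the two cases of \eqref{eq:FN}.

The third is the order of magnitude at fixed $t$. We gain $\log(1/\tau)$ where $\log k$ is expected, because both Lemma \ref{lem:smooth} and \eqref{eq:env} draw their strength from a small entropy per copy. We do not know whether $\liminf_n\Sreg(\Phi_n)$ is unbounded as $k\to\infty$ at $t=1/2$.

\end{document}
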